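# A Fourth-Root Threshold for the Fusion Penalty in Empirical Likelihood over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood can be computed over a network of $K$ nodes, each holding $n$ observations, by giving every node its own Lagrange multiplier and fusing the multipliers with a lasso penalty of level $\eta$. Du and Wang (2024) obtain a chi-squared limit by taking $\eta\gg K\sqrt{n\log K}$, which makes all multipliers coincide. This article shows that they need not coincide, and finds how small the penalty can then be. Let $N=Kn$, and consider i.i.d. data and smooth, identified estimating equations with $q>4$ moments. We center the optimal value of the fused problem at its minimum over the parameter. On every connected network, this statistic is asymptotically equivalent to the full-sample empirical likelihood ratio statistic once $\eta\gg N^{1/4}$. The exponent cannot be lowered. For a scalar equation with a nonzero skewness coefficient, on any tree of bounded degree, the condition is also necessary among penalties with $\eta\gtrsim\sqrt n$ and $\eta\ge N^\alpha$ for some $\alpha>1/q$. The obstruction is a bias of order $\eta^{-2}$. On a path with $n\log N\ll\sqrt N$, the limit at the threshold is noncentral chi-squared, with noncentrality determined by the energy constant of the Brownian taut string.

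## 1. Introduction

Large datasets are often collected and kept at many sites. When no central machine is available, the sites can communicate only along the edges of a network, and inference must be built from local computations. Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) is attractive in this setting because its confidence regions need no variance estimate. Its Lagrange multiplier, however, depends on the whole sample. Distributed versions that use a central machine were developed by Zhou, She and Song (2023) and Wang, Du and Sheng (2024).

Du and Wang (2024) remove the central machine. They assign a multiplier to each of the $K$ nodes and penalize differences across edges at level $\eta$. With $n$ observations per node and $N=Kn$, their Theorem 2.1 states that all local multipliers equal the full-sample one with probability tending to one. It requires $\eta\gg N^2$ in general and $\eta\gg K\sqrt{n\log K}$ near the true parameter. Their chi-squared limit follows from this exact fusion. For computation, they recommend reducing the network to a spanning tree.

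Exact fusion can be studied through cuts of the network, as Ben-Ameur, Bianchi and Jakubowicz (2013) do for consensus problems. But fusion is only a means to valid inference. In this article we ask how large the penalty must be for the fused problem to yield efficient, correctly calibrated inference, whether or not the multipliers agree. We use the optimal value of the fused problem and subtract its minimum over the parameter, as Qin and Lawless (1994) do for a single sample.

Suppose the estimating function is smooth and identified, has $q>4$ moments, and $\eta\ge N^\alpha$ for some $\alpha>1/q$. We prove the following.

1. On every connected network, and for any $n\ge1$, the fused estimator is within $O_p(\eta^{-2}+N^{-1})$ of the full-sample estimator. If $\eta\gg N^{1/4}$, the centered statistic is asymptotically equivalent to the full-sample one.
2. For $\eta\ll\sqrt N$, the difference between the two estimators is, up to $o_p(\eta^{-2})$, an explicit sum over the edges that are not fused.
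3. Take a scalar equation with a nonzero skewness coefficient, any tree of bounded degree, and $\eta\gtrsim\sqrt n$. Then the chi-squared limit holds if and only if $\eta\gg N^{1/4}$. On a path, if $\sqrt{n\log N}\ll\eta\ll\sqrt N$, we find the exact bias and the limit law at the threshold.

For example, when $K\asymp n$, the penalty required by Du and Wang (2024) exceeds $N^{3/4}\sqrt{\log N}$, while the sharp order for the centered statistic is $N^{1/4}$. Our regularity conditions are stronger than their second-moment condition.

Penalized Lagrange multipliers also appear in Chang, Tang and Wu (2018), where they select among many moment conditions and likewise produce a bias term. The bias found here is an incidental parameter effect in the sense of Neyman and Scott (1948). Its form reflects a cancellation that Newey and Smith (2004) found for unpenalized empirical likelihood. We are not aware of earlier results on the penalty threshold for fused empirical likelihood without exact fusion.

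The proofs borrow three tools. The reduction of a graph to a path by depth-first search is due to Padilla et al. (2018). The link between total variation penalties and taut strings is classical (Mammen and van de Geer, 1997). The energy of the Brownian taut string was studied by Lifshits and Setterqvist (2015). We also need a uniform bound on the local multipliers. Such bounds for scalar total variation denoising use level sets (see, e.g., Zhang, 2026). Our multipliers are vectors, so we use power test functions instead, as in Moser's method for elliptic equations.

Section 2 defines the statistic and gives the results that hold on every network. Section 3 gives the lower bounds, Section 4 two examples, and Section 5 a discussion. All proofs are in the Appendix.

## 2. Methodology and Asymptotic Properties

Let $X_{i,j}$, $i=1,\dots,K$, $j=1,\dots,n$, be independent copies of a random vector $X$ with a fixed distribution. Node $i$ holds $X_{i,1},\dots,X_{i,n}$. The parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfies $\mathrm E\,g(X;\theta_0)=0$, where $g$ takes values in $\mathbb R^r$.

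All limits are taken as $N=Kn\to\infty$ with $p$ and $r$ fixed. The network and the quantities $K$, $n$ and $\eta$ are nonrandom and may depend on $N$. In particular, $n$ may stay bounded. We write $|\cdot|$ for the Euclidean or Frobenius norm.

For $\Lambda=(\lambda_1,\dots,\lambda_K)$ and an edge $e$ joining $i<i'$, put $\Delta_e\Lambda=\lambda_i-\lambda_{i'}$, and let $\mathrm{TV}(\Lambda)=\sum_e|\Delta_e\Lambda|$. The objective of Du and Wang (2024), with its sign reversed, is
$$
\Phi(\Lambda;\theta)=2\sum_{i=1}^K\sum_{j=1}^n\log\{1+\lambda_i^\top g(X_{i,j};\theta)\}-\eta\,\mathrm{TV}(\Lambda),
$$
where $\log x=-\infty$ for $x\le0$. Define
$$
R_\eta(\theta)=\sup_\Lambda\Phi(\Lambda;\theta),\qquad
\hat\theta_\eta\in\arg\min_{\theta\in\Theta}R_\eta(\theta),\qquad
W_\eta(\theta)=R_\eta(\theta)-R_\eta(\hat\theta_\eta).
$$
The function $R_\eta$ is lower semicontinuous, so it has a minimizer on a compact $\Theta$. Its value at each $\theta$ is a sum of node terms and edge terms, evaluated at the solution of the fused problem.

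The statistic $W_\eta$ differs from that of Du and Wang in two ways: it retains the penalty term, and it is centered. Let $\hat\theta^*$ and $W^*$ be the same quantities computed with all data at a single node. They are the estimator and the likelihood ratio statistic of Qin and Lawless (1994).

Put
$$
\Sigma=\mathrm E\{g(X;\theta_0)g(X;\theta_0)^\top\},\qquad G=\mathrm E\,\partial_\theta g(X;\theta_0),\qquad J=G^\top\Sigma^{-1}G.
$$

**Assumption 1.** The network is connected.

**Assumption 2.** The set $\Theta$ is compact and convex. The point $\theta_0$ is interior and is the only zero of $\mathrm E\,g(X;\theta)$ in $\Theta$. The matrix $\Sigma$ is positive definite and $G$ has rank $p$.

**Assumption 3.** The function $g(x;\cdot)$ is twice continuously differentiable. It and its first two derivatives are bounded on $\Theta$ by $B(x)\ge1$, where $\mathrm E B(X)^q<\infty$ for some $q>4$.

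**Assumption 4.** For some $\alpha>1/q$, we have $\eta\ge N^\alpha$ for all large $N$.

Assumption 4 is automatic when $\eta/N^{1/4}$ is bounded away from zero. If $B(X)$ has all moments, it allows any positive power of $N$.

**Theorem 2.1.** *Under Assumptions 1–4,*
$$
\hat\theta_\eta-\hat\theta^*=O_p(\eta^{-2}+N^{-1}).
$$

**Theorem 2.2.** *Suppose Assumptions 1–3 hold and $\eta/N^{1/4}\to\infty$. Then*
$$
W_\eta(\theta_0)\overset d\to\chi^2_p,\qquad \sqrt N(\hat\theta_\eta-\theta_0)\overset d\to N(0,J^{-1}).
$$
*Moreover, for every $A>0$,*
$$
\sup_{|\theta-\theta_0|\le A/\sqrt N}|W_\eta(\theta)-W^*(\theta)|\overset p\to0,\qquad
\sup\{|\theta-\theta_0|:W_\eta(\theta)\le A\}=O_p(N^{-1/2}).
$$

Thus the confidence regions agree to first order with those computed from the pooled sample. The network enters only through its connectedness, and $K$ and $n$ only through their product.

We next identify the term of order $\eta^{-2}$. For $a=1,\dots,p$, let $\xi_a$ be the $a$th column of $\Sigma^{-1}G$, and put
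$$
V_a(X;\theta)=\partial_{\theta_a}g(X;\theta)-\{\xi_a^\top g(X;\theta)\}g(X;\theta),\qquad
H_a=\mathrm E\{V_a(X;\theta_0)g(X;\theta_0)^\top\}\Sigma^{-1}.
$$
Note that $\mathrm E V_a(X;\theta_0)=0$. Define $b(\Lambda)\in\mathbb R^p$ by
$$
b_a(\Lambda)=\eta\sum_{e:\,\Delta_e\Lambda\ne0}\frac{(\Delta_e\Lambda)^\top H_a\,\Delta_e\Lambda}{|\Delta_e\Lambda|}.
$$

**Theorem 2.3.** *Suppose Assumptions 1–4 hold and $\eta=o(\sqrt N)$. With probability tending to one, a maximizer $\hat\Lambda$ of $\Phi(\cdot\,;\hat\theta_\eta)$ exists, and it can be chosen so that*
$$
\hat\theta_\eta-\hat\theta^*=-\frac1{2N}J^{-1}b(\hat\Lambda)+o_p(\eta^{-2}).
$$

No choice is involved if the vectors $g(X_{i,j};\hat\theta_\eta)$ span $\mathbb R^r$ at every node, because the maximizer is then unique.

## 3. Lower Bounds

In this section $r=p=1$. Write $\sigma^2=\Sigma$, and define the skewness coefficient
$$
\beta=\frac{G\,\mathrm E(g^3)-\sigma^2\,\mathrm E(g\,\partial_\theta g)}{G^2},
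$$
with all terms evaluated at $\theta_0$. For the mean, $g(X;\theta)=X-\theta$, we have $\beta=-\mathrm E(X-\theta_0)^3$.

### 3.1. Spanning Trees

**Theorem 3.1.** *Suppose Assumptions 2–4 hold, $r=p=1$ and $\beta\neq0$. Let the network be a tree whose degrees are bounded uniformly in $N$, and let $n=O(\eta^2)$.*

*(a) If $\eta=o(\sqrt N)$, there are constants $0<c<C$ such that, with probability tending to one,*
$$
c\le\frac{\eta^2(\hat\theta_\eta-\hat\theta^*)}{\beta}\le C,\qquad R_\eta(\theta_0)\ge\frac{cN}{\eta^2}.
$$

*(b) We have $W_\eta(\theta_0)\overset d\to\chi_1^2$ if and only if $\eta/N^{1/4}\to\infty$. If $\eta/N^{1/4}\to0$, then $W_\eta(\theta_0)\overset p\to\infty$, so the coverage probability tends to zero.*

Part (a) shows that the rate $\eta^{-2}$ in Theorem 2.1 is attained. If $n=O(K)$, the penalty $\eta=\gamma N^{1/4}$ satisfies $n=O(\eta^2)$ for every constant $\gamma>0$. For any such allocation of the data, therefore, no constant multiple of $N^{1/4}$ suffices in Theorem 2.2.

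Part (a) also shows why we center. The statistic of Du and Wang is at least $R_\eta(\theta_0)$, so it diverges in the setting of (a), and the multipliers are not all fused. Nevertheless, $W_\eta$ remains valid as long as $\eta\gg N^{1/4}$.

### 3.2. The Exact Limit on a Path

Let $\mathbb B$ be a standard Brownian motion. For $T,\rho>0$, define $I(T,\rho)\ge0$ by
$$
I(T,\rho)^2=\inf\Big\{\int_0^Th'(t)^2\,dt:\ h(0)=0,\ h(T)=\mathbb B(T),\ \sup_{t\le T}|h(t)-\mathbb B(t)|\le\rho\Big\},
$$
where $h$ is absolutely continuous. Lifshits and Setterqvist (2015) prove that there is a constant $\mathcal C\in(0,\infty)$ such that
$$
\rho\,T^{-1/2}I(T,\rho)\to\mathcal C\quad\text{in }L^s\text{ for every }s>0,\qquad\text{as }\rho/\sqrt T\to0. \tag{3.1}
$$

**Theorem 3.2.** *Suppose Assumptions 2–4 hold, $r=p=1$, and the network is a path. If $n\log N=o(\eta^2)$ and $\eta=o(\sqrt N)$, then*
$$
\eta^2(\hat\theta_\eta-\hat\theta^*)\overset p\to4\,\mathcal C^2\beta .
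$$
*If in addition $\eta/N^{1/4}\to\gamma\in(0,\infty)$, then*
$$
W_\eta(\theta_0)\overset d\to\Big(\zeta+\frac{4\,\mathcal C^2\sqrt J\,\beta}{\gamma^2}\Big)^2,\qquad \zeta\sim N(0,1).
$$

## 4. Examples

### 4.1. A Proportion

Let $X$ be Bernoulli, $g=X-\theta$ and $\Theta\subset(0,1)$. Then $g^2=\theta(1-\theta)+(1-2\theta)g$. Substituting this into the stationarity conditions (A.13) and (A.19) below gives an exact version of Theorem 2.3. Under its assumptions, with probability tending to one,
$$
\hat\theta_\eta=\bar X-(1-2\hat\theta_\eta)\,\frac{\eta\,\mathrm{TV}(\hat\Lambda)}{2N}.
$$
Every unfused edge pushes the estimate away from $1/2$. Theorem 3.1 applies whenever $\theta_0\ne1/2$, so the lower bound does not depend on heavy tails.

### 4.2. A Skewed Mean

Let $X$ be standard exponential and $g=X-\theta$, so that $J=1$ and $\beta=-2$. Lifshits and Setterqvist (2015) report the simulated value $\mathcal C\approx0.63$. With this value, Theorem 3.2 gives a nominal 95% interval a limiting coverage of about $0.11$ at $\gamma=1$, $0.88$ at $\gamma=2$, and $0.945$ at $\gamma=4$.

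## 5. Discussion

Inference from fused empirical likelihood does not require the nodes to agree on a multiplier. After centering, incomplete fusion causes an estimation error of order at most $\eta^{-2}+N^{-1}$. The threshold $N^{1/4}$ is the point where this error matches the sampling error, and it is attained on bounded-degree spanning trees under the conditions of Theorem 3.1.

The results have the following limits.

- The lower bound concerns $\hat\theta_\eta$ and $W_\eta$, not every procedure. Theorem 2.3 suggests a plug-in bias correction, and we have not determined how far below $N^{1/4}$ it remains valid.
- Theorem 3.1 does not cover $\eta=o(\sqrt n)$, and well-connected networks may tolerate smaller penalties than trees.
- Centering gives inference on $\theta$, but no test of overidentifying restrictions.
- Nonsmooth estimating functions, such as those for quantiles, are not covered.

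## Appendix: Proof of the Main Results

### A.1. Notation and Cited Results

The letters $c,C$ denote positive constants that do not depend on $N$, and "w.h.p." means with probability tending to one. Assumptions 1–4 are in force, and we may take $\alpha<1/2$. Put
$$
\delta=\eta^{-1}+N^{-1/2},\qquad D=N\delta^2 .
$$
Then $N^{-1/2}\le\delta\le2N^{-\alpha}$, $\delta^{-1}\le\eta$ and $D\ge1$.

Order the nodes by a depth-first search of a spanning tree, and list the observations node by node as $X_1,\dots,X_N$. The index $k$ always runs over observations. Write
$$
B_k=B(X_k),\qquad g_k(\theta)=g(X_k;\theta),\qquad g_k=g_k(\theta_0),\qquad S(\theta)=\sum_kg_k(\theta).
$$

A *field* $u$ assigns a scalar, vector or matrix to each node, and $u_k$ is its value at the node holding $X_k$. Put
$$
\langle Y,u\rangle=\sum_kY_k^\top u_k,\qquad \|u\|_s^s=\sum_k|u_k|^s,\qquad \mathcal N(u)=D+\|u\|_2^2+\eta\,\mathrm{TV}(u),
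$$
with the entrywise inner product for matrices.

A depth-first search crosses each tree edge at most twice. Hence, as in Padilla et al. (2018),
$$
\sum_{k<N}|u_{k+1}-u_k|\le2\,\mathrm{TV}(u). \tag{A.1}
$$
Also $|u_N|\le\mathrm{TV}(u)+\|u\|_1/N$. Suppose that $\max_{m\le N}|d_1+\dots+d_m|=o_p(\delta^{-1})$. Summation by parts and $(N\delta)^{-1}\le\delta$ then give, uniformly in $u$,
$$
|\langle d,u\rangle|\le o_p(1)\{\delta^{-1}\mathrm{TV}(u)+\delta\|u\|_1\}\le o_p(1)\,\mathcal N(u). \tag{A.2}
$$

Besides (3.1), we use two Gaussian couplings, each on an enlarged probability space.

**(E)** (Einmahl, 1989.) Let $Y_k$ be i.i.d. centered vectors with $\mathrm E|Y_k|^q<\infty$, $q>4$. There are i.i.d. centered Gaussian vectors $Z_k$ with the same covariance such that $\max_{m\le N}|\sum_{k\le m}(Y_k-Z_k)|=O(N^{1/q})$ almost surely.

**(S)** (Sakhanenko, 1985.) Let $Y_k$ be independent centered real variables, and let $s>2$. There are independent centered Gaussian variables $Z_k$ with the same variances such that $\mathrm E\max_{m\le N}|\sum_{k\le m}(Y_k-Z_k)|^s\le C_s\sum_k\mathrm E|Y_k|^s$.

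Since $\alpha>1/q$, the bound (A.2) applies to the differences in (E).

Fix $\kappa$ with $0<\kappa<\min\{\alpha-1/q,\ \alpha/12,\ \alpha(1-4/q)\}$. For a constant $A$, put
$$
\mathcal S=\{\Lambda:\max_i|\lambda_i|\le\delta N^\kappa\},\qquad \Theta_A=\{\theta:|\theta-\theta_0|\le A\delta\}.
$$
Write $v_k=\lambda_k^\top g_k(\theta)$ and $w_k=1/(1+v_k)$. Since $\max_kB_k=O_p(N^{1/q})$, we have $\max_k|v_k|=o_p(1)$ uniformly on $\mathcal S\times\Theta$. Finally, define the quadratic objective
$$
\Psi_Y(\Lambda)=2\langle Y,\Lambda\rangle-\sum_k\lambda_k^\top\Sigma\lambda_k-\eta\,\mathrm{TV}(\Lambda).
$$

### A.2. Four Lemmas

**Lemma A.1.** *Let $Y_k$ be i.i.d. centered Gaussian with a fixed covariance, or let $Y_k=Y(X_k)$ with $\mathrm EY=0$ and $|Y|\le CB$. Fix $\varepsilon>0$. Then w.h.p., simultaneously for all fields $u$,*
$$
|\langle Y,u\rangle|\le\varepsilon\delta^{-1}\mathrm{TV}(u)+O_p(1)\sqrt D\,\|u\|_2, \tag{A.3}
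$$
$$
|\langle Y,u\rangle|\le\varepsilon\delta^{-1}\mathrm{TV}(u)+C_\varepsilon\,\delta\log N\,\|u\|_1 . \tag{A.4}
$$
*Inequality (A.4) also holds for independent centered $Y_k$ with $|Y_k|\le1$ whose laws depend on $N$.*

*Proof.* By (E) and (A.2), it suffices to treat the Gaussian and bounded cases. We may work one coordinate at a time.

Let $Y_k=\mathbb B(k)-\mathbb B(k-1)$. Subtract the increments of a function $h$ admissible for $I(N,\rho)$, and sum by parts. This gives
$$
|\langle Y,u\rangle|\le\rho\sum_{k<N}|u_{k+1}-u_k|+I(N,\rho)\|u\|_2 . \tag{A.5}
$$
For $\rho\le\sqrt N$ we have $I(N,\rho)=O_p(\sqrt N/\rho)$. This follows from (3.1) along subsequences with $\rho/\sqrt N\to0$. Along subsequences with $\rho/\sqrt N\ge c$, it follows from Brownian scaling and $I(1,c)<\infty$. Taking $\rho$ to be a small multiple of $\delta^{-1}$ and using (A.1) proves (A.3).

For (A.4), split $\{1,\dots,N\}$ into consecutive blocks of lengths between $m$ and $2m$, where $m=\lfloor\varepsilon'\delta^{-2}/\log N\rfloor$. By the Gaussian or Hoeffding tail bound, w.h.p. every sum of at most $2m$ consecutive $Y_k$ has size at most $C\sqrt{m\log N}$. The block averages are then at most $C\sqrt{\log N/m}$. After they are subtracted, the partial sums are at most $2C\sqrt{m\log N}$ and vanish at $N$. Summation by parts proves (A.4) for small $\varepsilon'$. ∎

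Let $\Lambda$ maximize $\Phi(\cdot\,;\theta)$, and let $u_i=\psi(\lambda_i)$ for any map $\psi:\mathbb R^r\to\mathbb R^r$. Then $\Delta_eu=0$ whenever $\Delta_e\Lambda=0$, so $s\mapsto\Phi(\Lambda+su;\theta)$ is differentiable at zero. Setting its derivative to zero gives
$$
2\sum_kw_k\,u_k^\top g_k(\theta)=\eta\sum_{e:\,\Delta_e\Lambda\ne0}\frac{(\Delta_e\Lambda)^\top\Delta_eu}{|\Delta_e\Lambda|}. \tag{A.6}
$$

**Lemma A.2.** *W.h.p., for every $\theta\in\Theta_A$, the function $\Phi(\cdot\,;\theta)$ attains its maximum and all its maximizers lie in $\mathcal S$. The same holds for $\Psi_Z$ when the $Z_k$ are i.i.d. $N(0,\Sigma)$.*

*Proof.* Put $\phi(x)=\min(x^2,|x|)$. For $v>-1$,
$$
\frac v{1+v}\le\log(1+v)\le v-\frac{\phi(v)}4. \tag{A.7}
$$
Fix an integer $m\ge0$, and associate with $\Lambda$ the fields
$$
u=|\lambda|^m\lambda,\qquad \Gamma=\frac{u\lambda^\top}{\max(1,|\lambda|)}.
$$
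Then $|\Gamma|=|\lambda|^m\phi(|\lambda|)$. For two values with $|\lambda|\ge|\lambda'|$,
$$
(u-u')^\top(\lambda-\lambda')\ge\tfrac12|\lambda|^m|\lambda-\lambda'|^2,\qquad |u-u'|\le(m+1)|\lambda|^m|\lambda-\lambda'|. \tag{A.8}
$$
The second inequality is the mean value theorem. The first holds because twice its left side equals
$$
(|\lambda|^m+|\lambda'|^m)|\lambda-\lambda'|^2+(|\lambda|^m-|\lambda'|^m)(|\lambda|^2-|\lambda'|^2).
$$
The vectors $\lambda/\max(1,|\lambda|)$ and $\lambda'/\max(1,|\lambda'|)$ differ by at most $2|\lambda-\lambda'|/\max(1,|\lambda|)$. Hence
$$
|\Gamma-\Gamma'|\le|u-u'|+2|\lambda|^m|\lambda-\lambda'|\le5|u-u'|,
$$
and so $\mathrm{TV}(\Gamma)\le5\,\mathrm{TV}(u)$.

*Step 1: a uniform inequality.* Fix $\varepsilon>0$. For $\theta\in\Theta_A$,
$$
\sum_k|\lambda_k|^mv_k\le|\langle g,u\rangle|+A\delta\sum_kB_k|u_k|.
$$
Apply (A.4) to $g$ with the field $u$, and to $B-\mathrm EB$ with the field $|u|$. W.h.p. the right side is at most $\frac\varepsilon2\eta\,\mathrm{TV}(u)+C\delta\log N\|u\|_1$.

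Choose $T\ge1$ so that $\tilde g_k=g_k1\{B_k\le T\}$ has a positive definite second-moment matrix. Since $\phi(v)=v^2/\max(1,|v|)$,
$$
\phi(v_k)\ge\frac{(\lambda_k^\top\tilde g_k)^2}{2T\max(1,|\lambda_k|)}-TA^2\delta^2\phi(|\lambda_k|).
$$
Multiply by $|\lambda_k|^m$ and sum. Then apply (A.4) to the centered matrices $\tilde g_k\tilde g_k^\top$ with the field $\Gamma$. Since $\delta\log N\to0$, w.h.p.
$$
\sum_k|\lambda_k|^m\phi(v_k)\ge c\|\Gamma\|_1-\varepsilon\eta\,\mathrm{TV}(u).
$$
Combining the two bounds, w.h.p. for all $\Lambda$ and all $\theta\in\Theta_A$,
$$
\sum_k|\lambda_k|^m\Big\{v_k-\frac{\phi(v_k)}4\Big\}\le\varepsilon\eta\,\mathrm{TV}(u)-c\sum_k|\lambda_k|^m\Big\{\phi(|\lambda_k|)-\frac{t|\lambda_k|}2\Big\}, \tag{A.9}
$$
where $t=C\delta\log N\to0$.

*Step 2: existence.* Take $m=0$ and $\varepsilon=1/4$. By (A.7) and (A.9), $\Phi(\Lambda;\theta)\to-\infty$ as $|\Lambda|\to\infty$. Since $\Phi$ is upper semicontinuous in $\Lambda$, it attains its maximum.

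*Step 3: the bound.* Take $m$ with $1/(m+2)<\kappa$, and let $\varepsilon=1/(4m+4)$. At a maximizer, (A.6) and (A.8) give $\sum_k|\lambda_k|^mw_kv_k\ge\varepsilon\eta\,\mathrm{TV}(u)$. With (A.7) and (A.9), this yields
$$
\sum_k|\lambda_k|^m\{\phi(|\lambda_k|)-t|\lambda_k|/2\}\le0. \tag{A.10}
$$
A term with $|\lambda_k|\ge t$ is at least $|\lambda_k|^m\phi(|\lambda_k|)/2$. Every other term is at least $-t^{m+2}/2$. Hence $\max_k|\lambda_k|^m\phi(|\lambda_k|)\le Nt^{m+2}$, which is less than one for large $N$. Therefore
$$
\max_k|\lambda_k|\le N^{1/(m+2)}t\le\delta N^\kappa .
$$

The function $\Psi_Z$ is strongly concave, so it has a unique maximizer. There the analogue of (A.6) gives
$$
\langle Z,u\rangle-\sum_k|\lambda_k|^m\lambda_k^\top\Sigma\lambda_k\ge\varepsilon\eta\,\mathrm{TV}(u).
$$
By (A.4) and $x^2\ge\phi(x)$, this again implies (A.10). ∎

**Lemma A.3.** *(i) If $Y(X)$ is a matrix with $|Y|\le CB^3$, then*
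$$
\sup_{\Lambda\in\mathcal S}\frac{|\sum_k\lambda_k^\top(Y_k-\mathrm EY)\lambda_k|}{\mathcal N(\Lambda)}=o_p(1).
$$

*(ii) Let $Y(X)$ be a centered vector with $|Y|\le CB^2$, and put $Y^{>T}=Y1\{B>T\}-\mathrm E(Y1\{B>T\})$. For every $\varepsilon>0$,*
$$
\lim_{T\to\infty}\limsup_{N\to\infty}\Pr\Big\{\sup_{\Lambda\in\mathcal S}\frac{|\langle Y^{>T},\Lambda\rangle|}{\mathcal N(\Lambda)}>\varepsilon\Big\}=0.
$$
*Moreover, $\sup_{\Lambda\in\mathcal S}|\langle Y,\Lambda\rangle|/\mathcal N(\Lambda)=O_p(1)$.*

*Proof.* (i) Split $Y$ according to whether $B>\delta^{-1/6}$, and center both parts. The upper part has mean absolute value $O(\delta^{1/6})$. It therefore contributes at most $\delta^2N^{2\kappa}O_p(N\delta^{1/6})=o_p(D)$.

The lower part is bounded by $C\delta^{-1/2}$. Apply the bounded case of (A.4) to the field $\lambda\lambda^\top$, whose total variation is at most $2\delta N^\kappa\mathrm{TV}(\Lambda)$. W.h.p. this part contributes at most
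$$
C\delta^{-1/2}\{N^\kappa\mathrm{TV}(\Lambda)+\delta\log N\|\Lambda\|_2^2\}=o(1)\,\mathcal N(\Lambda).
$$

(ii) Put $t=\delta^{-2/q}$, which exceeds $T$ for large $N$. Since $\mathrm E|Y^{>t}|\le Ct^{2-q}$,
$$
|\langle Y^{>t},\Lambda\rangle|\le\delta N^\kappa O_p(Nt^{2-q})=O_p(D\,\delta^{1-4/q}N^\kappa)=o_p(D).
$$
Each coordinate of $Y^{>T}-Y^{>t}$ is bounded by $Ct^2$. By (S) with $s=1/\kappa$, it can be coupled with Gaussian variables so that the partial sums differ by $O_p(t^2N^\kappa)=o_p(\delta^{-1})$. Thus (A.2) applies to the differences.

The Gaussian variables have standard deviation at most $s_T=C(\mathrm EB^41\{B>T\})^{1/2}$. By (A.3) for standard Gaussian variables, they contribute at most $s_TO_p(1)\mathcal N(\Lambda)$, where the law of the $O_p(1)$ factor does not depend on $T$. Since $s_T\to0$, the first claim follows. The second follows by also applying (A.3) to the bounded vector $Y-Y^{>T}$. ∎

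In particular, uniformly on $\mathcal S$,
$$
\sum_kB_k^3|\lambda_k|^2=O_p(1)\,\mathcal N(\Lambda),\qquad \sum_kB_k^2|\lambda_k|\le O_p(\sqrt N)\|\Lambda\|_2. \tag{A.11}
$$
The first bound is part (i), and the second is the Cauchy–Schwarz inequality.

**Lemma A.4.** *Uniformly over $\Lambda\in\mathcal S$ and $\theta\in\Theta_A$,*
$$
\Phi(\Lambda;\theta)=\Psi_g(\Lambda)+o_p(1)\,\mathcal N(\Lambda)+O_p(\sqrt N)\,|\theta-\theta_0|\,\|\Lambda\|_2. \tag{A.12}
$$
*Uniformly over $\theta\in\Theta_A$ and maximizers $\hat\Lambda$ of $\Phi(\cdot\,;\theta)$, we have $\mathcal N(\hat\Lambda)=O_p(D)$ and $R_\eta(\theta)=O_p(D)$. The maximizer of $\Psi_Z$ in Lemma A.2 also satisfies $\mathcal N=O_p(D)$.*

*Proof.* Expand $2\log(1+v_k)=2v_k-v_k^2+O(|v_k|^3)$, and use $|g_k(\theta)-g_k|\le B_k|\theta-\theta_0|$. Then (A.11) and Lemma A.3(i) with $Y=gg^\top$ give (A.12).

A maximizer lies in $\mathcal S$ w.h.p. and satisfies $\Phi(\hat\Lambda;\theta)\ge\Phi(0;\theta)=0$. By (A.12) and (A.3),
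$$
0\le\Phi(\hat\Lambda;\theta)\le-c\{\|\hat\Lambda\|_2^2+\eta\,\mathrm{TV}(\hat\Lambda)\}+O_p(\sqrt D)\|\hat\Lambda\|_2+o_p(1)\,\mathcal N(\hat\Lambda).
$$
This gives both bounds. The argument for $\Psi_Z$ is the same. ∎

### A.3. Proof of Theorem 2.1

*Step 1: the score.* Let $\hat\Lambda$ maximize $\Phi(\cdot\,;\theta)$. Taking $\psi$ constant in (A.6) gives $\sum_kw_kg_k(\theta)=0$. Using $1-w_k=w_kv_k$, and then taking $\psi(\lambda)=\lambda$, we obtain
$$
S(\theta)=\sum_kw_kv_k\,g_k(\theta),\qquad 2\sum_kw_kv_k=\eta\,\mathrm{TV}(\hat\Lambda). \tag{A.13}
$$
The first relation gives the exact identity
$$
\tfrac12\,\partial_{\theta_a}\Phi(\hat\Lambda;\theta)=\xi_a^\top S(\theta)+\sum_kw_k\hat\lambda_k^\top V_a(X_k;\theta). \tag{A.14}
$$
Both $V_a$ and its derivative in $\theta$ are bounded by $CB^2$. For $\theta\in\Theta_A$, the last sum therefore differs from $\sum_k\hat\lambda_k^\top V_a(X_k;\theta_0)$ by at most
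$$
C\delta\sum_kB_k^2|\hat\lambda_k|+C\sum_kB_k^3|\hat\lambda_k|^2
$$
w.h.p. By (A.11) and Lemmas A.3(ii) and A.4, the last sum in (A.14) is $O_p(D)$.

Taylor's formula gives, uniformly on $\Theta$,
$$
S(\theta)=S(\theta_0)+NG(\theta-\theta_0)+O_p(\sqrt N|\theta-\theta_0|+N|\theta-\theta_0|^2). \tag{A.15}
$$
Put $\tilde\theta=\theta_0-J^{-1}G^\top\Sigma^{-1}S(\theta_0)/N$. Uniformly over $\theta\in\Theta_A$ and all maximizers, we conclude that
$$
\nabla_\theta\Phi(\hat\Lambda;\theta)=2NJ(\theta-\tilde\theta)+O_p(D).
$$

*Step 2: integration.* W.h.p., $R_\eta=\max_{\Lambda\in\mathcal S}\Phi(\Lambda;\cdot)$ on $\Theta_A$. Hence $R_\eta$ is Lipschitz there, and it is differentiable almost everywhere along any segment. At a point of differentiability, its derivative equals that of $\Phi(\hat\Lambda;\cdot)$, which touches it from below.

Put $Q(\theta)=N(\theta-\tilde\theta)^\top J(\theta-\tilde\theta)$. Uniformly over $\theta,\theta'\in\Theta_A$,
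$$
R_\eta(\theta)-R_\eta(\theta')=Q(\theta)-Q(\theta')+O_p(D)|\theta-\theta'|. \tag{A.16}
$$

*Step 3: localization.* We follow an argument of Newey and Smith (2004). Give every node the same multiplier, of length $\delta$ and in the direction of $S(\theta)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, w.h.p.
$$
R_\eta(\theta)\ge2\delta|S(\theta)|-2\delta^2\sum_kB_k^2\qquad\text{for all }\theta\in\Theta .
$$
Fix $A'\ge0$, and let $\mathcal L=\{\theta:R_\eta(\theta)\le R_\eta(\theta_0)+A'\}$. By Lemma A.4, $\sup_{\mathcal L}|S(\theta)|/N=O_p(\delta)$. The uniform law of large numbers and Assumption 2 give $\sup_{\mathcal L}|\theta-\theta_0|=o_p(1)$. Then (A.15) and the rank condition give
$$
\sup_{\theta\in\mathcal L}|\theta-\theta_0|=O_p(\delta).
$$

The set $\mathcal L$ contains $\hat\theta_\eta$. Hence both $\hat\theta_\eta$ and $\tilde\theta$ lie in $\Theta_A$ with probability arbitrarily close to one when $A$ is large. Since $R_\eta(\hat\theta_\eta)\le R_\eta(\tilde\theta)$, equation (A.16) yields
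$$
\hat\theta_\eta-\tilde\theta=O_p(\delta^2).
$$
The same result for a single node holding all the data, with $\eta=N$, gives $\hat\theta^*-\tilde\theta=O_p(N^{-1})$. Subtracting proves the theorem. ∎

### A.4. Proof of Theorem 2.2

Assumption 4 holds with $\alpha=1/4$. By (A.16) and $\hat\theta_\eta-\tilde\theta=O_p(\delta^2)$, uniformly on $\Theta_A$,
$$
W_\eta(\theta)=Q(\theta)+O_p(D)(|\theta-\tilde\theta|+\delta^2).
$$
The condition $\eta/N^{1/4}\to\infty$ means that $D=o(\sqrt N)$. The remainder is therefore $o_p(1)(1+\sqrt N|\theta-\tilde\theta|)$. The same expansion holds for $W^*$ on balls of radius $O(N^{-1/2})$, which proves the uniform equivalence.

The central limit theorem gives $\sqrt N(\tilde\theta-\theta_0)\overset d\to N(0,J^{-1})$ and $Q(\theta_0)\overset d\to\chi_p^2$. This proves the two limit laws.

Finally, the set $\{\theta:W_\eta(\theta)\le A'\}$ is contained in $\mathcal L$, so it lies within $O_p(\delta)$ of $\theta_0$. The expansion then confines it to distance $O_p(N^{-1/2})$. ∎

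### A.5. Proof of Theorem 2.3

Now $D\sim N/\eta^2\to\infty$. Let $\Theta'$ be the ball about $\theta_0$ of radius $\{\delta(\delta^2+N^{-1/2})\}^{1/2}$. This radius is $o(\delta)$ and is of larger order than $\delta^2+N^{-1/2}$. Hence $\hat\theta_\eta$ and $\tilde\theta$ are interior to $\Theta'$ w.h.p. All statements below are uniform over $\theta\in\Theta'$ and maximizers $\hat\Lambda$ of $\Phi(\cdot\,;\theta)$.

Put $M_\eta(Y)=\max_\Lambda\Psi_Y(\Lambda)$. This is a nonnegative convex function of $Y$.

*Step 1: Gaussian comparison.* Let $Z_k$ be any Gaussian sequence coupled with $g_k$ as in (E). By (A.12) and (A.2), $\Phi(\Lambda;\theta)=\Psi_Z(\Lambda)+o_p(1)\mathcal N(\Lambda)$ on $\mathcal S$. The maximizers of both functions lie in $\mathcal S$ w.h.p. and satisfy $\mathcal N=O_p(D)$. Therefore
$$
R_\eta(\theta)=M_\eta(Z)+o_p(D),\qquad \Psi_Z(\hat\Lambda)=M_\eta(Z)+o_p(D). \tag{A.17}
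$$

*Step 2: orthogonality.* Let $U(X)\in\mathbb R^r$ be centered, with $|U|\le CB^2$ and $\mathrm E(Ug^\top)=0$. We claim that $\langle U,\hat\Lambda\rangle=o_p(D)$.

First suppose $|U|\le CB$. Apply (E) to the pairs $(g_k,U_k)$, obtaining Gaussian pairs $(Z_k,Z_k')$. The sequences $Z$ and $Z'$ are independent. By (A.2), it suffices to show that $\langle Z',\hat\Lambda\rangle=o_p(D)$. For fixed $s\in[-1,1]$, (A.17) gives
$$
2s\langle Z',\hat\Lambda\rangle\le M_\eta(Z+sZ')-M_\eta(Z)+o_p(D).
$$

We compare the expectations of the two terms on the right. Let $L$ range over a bounded set of $r\times r$ matrices, and write $LZ=(LZ_k)_k$. Applying (A.5) coordinatewise, with $\rho$ a small multiple of $\eta$, gives
$$
|\langle LZ,\Lambda\rangle|\le\tfrac\eta2\mathrm{TV}(\Lambda)+\Xi\|\Lambda\|_2,
$$
where $\mathrm E\,\Xi^2\le CD$ by (3.1). Hence $\mathrm EM_\eta(LZ)\le CD$.

Let $\Sigma'$ be the covariance of $Z_k'$. We can write $(\Sigma+s^2\Sigma')^{1/2}\Sigma^{-1/2}=I_r+s^2L_s$ with $L_s$ bounded. Thus $Z+sZ'$ has the same law as $(1-s^2)Z+s^2(I_r+L_s)Z$. By convexity,
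$$
\mathrm EM_\eta(Z+sZ')\le\mathrm EM_\eta(Z)+Cs^2D .
$$

Next, optimizing over the scale of $\Lambda$ gives
$$
\sqrt{M_\eta(Y)}=\max\Big\{\langle Y,\Lambda\rangle-\tfrac\eta2\mathrm{TV}(\Lambda):\ \sum_k\lambda_k^\top\Sigma\lambda_k\le1\Big\}.
$$
This is Lipschitz in $Y$, with a constant that does not depend on $N$. By the Gaussian Poincaré inequality, $M_\eta(Z)$ and $M_\eta(Z+sZ')$ differ from their means by $O_p(\sqrt D)=o_p(D)$.

We have shown that $2s\langle Z',\hat\Lambda\rangle\le Cs^2D+o_p(D)$. Taking both signs of $s$ and letting $s\to0$ proves the claim when $|U|\le CB$.

In general, write
$$
U=U^{>T}+F_Tg+U^\circ,\qquad F_T=-\mathrm E(U^{>T}g^\top)\Sigma^{-1}.
$$
The vector $U^\circ$ is centered, uncorrelated with $g$, and bounded by $C_TB$, so the case just proved applies to it. By (A.3), the second term contributes $|F_T|O_p(D)$, and $F_T\to0$ as $T\to\infty$. Lemma A.3(ii) controls the first term. Letting $T\to\infty$ proves the claim.

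*Step 3: the score to second order.* Write $V_a(X;\theta)=H_ag(X;\theta)+U_a(X;\theta)$. At $\theta_0$, the vector $U_a$ satisfies the hypotheses of Step 2. By (A.6) with $\psi(\lambda)=H_a^\top\lambda$,
$$
\sum_kw_k\hat\lambda_k^\top H_ag_k(\theta)=\tfrac12b_a(\hat\Lambda).
$$
Put $U_{a,k}=U_a(X_k;\theta_0)$. Using $w_k=1-v_k+w_kv_k^2$, (A.11) and $|\theta-\theta_0|=o(\delta)$, we get
$$
\sum_kw_k\hat\lambda_k^\top U_a(X_k;\theta)=\sum_k\hat\lambda_k^\top U_{a,k}-\sum_k\hat\lambda_k^\top U_{a,k}\,g_k^\top\hat\lambda_k+o_p(D).
$$
The first sum on the right is $o_p(D)$ by Step 2. The second is $o_p(D)$ by Lemma A.3(i), since $\mathrm E(U_{a,k}g_k^\top)=0$. Now (A.14) and (A.15) give
$$
\nabla_\theta\Phi(\hat\Lambda;\theta)=2NJ(\theta-\tilde\theta)+b(\hat\Lambda)+o_p(D). \tag{A.18}
$$

*Step 4: stationarity.* The maximizers of $\Phi(\cdot\,;\hat\theta_\eta)$ form a compact convex set. Each $v_k$ is constant on this set, by strict concavity of the logarithm. So $\nabla_\theta\Phi$ is linear on the set, and its image is compact and convex.

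By Danskin's theorem, the directional derivative of $R_\eta$ at $\hat\theta_\eta$ is the support function of this image. It is nonnegative in every direction, so the image contains zero. Thus some maximizer satisfies
$$
\nabla_\theta\Phi(\hat\Lambda;\hat\theta_\eta)=0. \tag{A.19}
$$
Combine this with (A.18) and $\hat\theta^*-\tilde\theta=O_p(N^{-1})=o_p(\eta^{-2})$ to complete the proof. ∎

### A.6. Proof of Theorem 3.1

Assume first that $\eta=o(\sqrt N)$, and keep the notation of Section A.5. In the scalar case $H_1=-J\beta/\sigma^2$. Hence (A.18) becomes
$$
\partial_\theta\Phi(\hat\Lambda;\theta)=2NJ\Big\{\theta-\tilde\theta-\frac{\beta\tau+o_p(1)}{\eta^2}\Big\},\qquad \tau=\frac{\eta^3\,\mathrm{TV}(\hat\Lambda)}{2\sigma^2N}. \tag{A.20}
$$
For any constant $a>0$, use $\hat\Lambda$ as a candidate in $M_{a\eta}(Z)$. By (A.17),
$$
(a-1)\,\eta\,\mathrm{TV}(\hat\Lambda)\ge M_\eta(Z)-M_{a\eta}(Z)-o_p(D). \tag{A.21}
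$$

Write $Z_k=\sigma\{\mathbb B(k)-\mathbb B(k-1)\}$. By (A.1), (A.5) and (3.1),
$$
M_{a\eta}(Z)\le I\Big(N,\frac{a\eta}{4\sigma}\Big)^2=\{16\,\mathcal C^2\sigma^2a^{-2}+o_p(1)\}D. \tag{A.22}
$$

For a lower bound on $M_\eta(Z)$, let $d$ bound the degrees and put $m=\lceil16\eta^2/(\sigma^2n)\rceil$. Since $n=O(\eta^2)$, we have $mn=O(\eta^2)=o(N)$.

Root the tree, and repeatedly detach a minimal descendant subtree with at least $m$ nodes. Each detached subtree has at most $dm$ nodes. When fewer than $m$ nodes remain, join them to the last detached subtree. This gives $\nu$ connected parts, each with between $m$ and $(d+1)m$ nodes. Exactly $\nu-1$ edges join different parts, and $\nu\ge cD\to\infty$.

Let $Z(P)$ be the sum of the $Z_k$ held in part $P$. These sums are independent centered Gaussian variables with standard deviation at least $4\eta$. By the law of large numbers, $\sum_P|Z(P)|\ge2\eta\nu$ w.h.p.

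Take $\lambda_i=t\,\mathrm{sign}\,Z(P)$ for $i\in P$, where $t>0$. Then
$$
\Psi_Z(\Lambda)\ge4t\eta\nu-\sigma^2Nt^2-2t\eta\nu .
$$
Optimizing over $t$ gives, w.h.p.,
$$
M_\eta(Z)\ge\frac{\eta^2\nu^2}{\sigma^2N}\ge cD. \tag{A.23}
$$

Apply (A.21)–(A.23), first with a large constant $a$ and then with $a=1/2$. W.h.p. we obtain $c\le\tau\le C$, uniformly over $\Theta'$ and all maximizers. Part (a) now follows from (A.17), (A.19), (A.20) and (A.23).

For (b), sufficiency is Theorem 2.2. If $\eta/N^{1/4}\not\to\infty$, pass to a subsequence on which it is bounded. The preceding bounds apply along this subsequence. Replacing $\theta$ by $-\theta$ if necessary, assume $\beta>0$. By (A.20), there is a constant $c_1>0$ such that w.h.p.
$$
R_\eta'(\theta)\le2NJ(\theta-\theta_1)\quad\text{for almost every }\theta\in\Theta',\qquad \theta_1=\tilde\theta+c_1\eta^{-2}.
$$
Also $\theta_1\in\Theta'$ w.h.p. Integrating from $\theta_0$ to $\theta_1$ when $\theta_1>\theta_0$, we find that w.h.p.
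$$
W_\eta(\theta_0)\ge(\zeta_N+\mu_N)_+^2,\qquad \zeta_N=\sqrt{NJ}(\tilde\theta-\theta_0),\qquad \mu_N=\frac{c_1\sqrt{NJ}}{\eta^2}.
$$

Here $\zeta_N\overset d\to\zeta\sim N(0,1)$, and $\mu_N\ge\mu$ for some $\mu>0$. For large $x$ we have $\Pr(\zeta+\mu>x)>\Pr(|\zeta|>x)$, so $W_\eta(\theta_0)$ cannot converge in distribution to $\chi_1^2$. If $\eta/N^{1/4}\to0$, then $\mu_N\to\infty$ and $W_\eta(\theta_0)\overset p\to\infty$. ∎

### A.7. Proof of Theorem 3.2

Order the nodes along the path, so that $\sum_{k<N}|u_{k+1}-u_k|=\mathrm{TV}(u)$. Fix $a>0$ and put $\rho=a\eta/(2\sigma)$. By (A.5), $M_{a\eta}(Z)\le I(N,\rho)^2$.

For the reverse bound, let $u$ attain $M_{a\eta}(Z)$. Optimality under rescaling of $u$ gives $M_{a\eta}(Z)=\sigma^2\|u\|_2^2$. Optimality under adding a constant to the first $i$ nodes gives
$$
\Big|\sum_{k\le in}(Z_k-\sigma^2u_k)\Big|\le\frac{a\eta}2,
$$
and the sum is zero for $i=K$.

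Define $h$ by $h(0)=0$ and $h'=\sigma u_k$ on $(k-1,k)$. Then $h$ is linear between consecutive multiples of $n$, and it is within $\rho$ of $\mathbb B$ at those points. Moreover, $h(N)=\mathbb B(N)$ and $\int_0^Nh'^2=M_{a\eta}(Z)$.

Brownian motion differs from its linear interpolant at these points by $O_p(\sqrt{n\log N})=o_p(\rho)$, uniformly on $[0,N]$. For every $\varepsilon>0$, it follows that $M_{a\eta}(Z)\ge I\{N,(1+\varepsilon)\rho\}^2$ w.h.p. By (3.1),
$$
M_{a\eta}(Z)=\{4\,\mathcal C^2\sigma^2a^{-2}+o_p(1)\}D.
$$

Substituting into (A.21) gives
$$
(a-1)\tau\ge2\,\mathcal C^2(1-a^{-2})-o_p(1).
$$
Letting $a\downarrow1$ and $a\uparrow1$ shows that $\tau=4\,\mathcal C^2+o_p(1)$, uniformly over $\Theta'$ and all maximizers.

Put $\theta^\dagger=\tilde\theta+4\,\mathcal C^2\beta\eta^{-2}$. By (A.19) and (A.20), $\hat\theta_\eta=\theta^\dagger+o_p(\eta^{-2})$, which proves the first assertion. If $\eta/N^{1/4}\to\gamma$, integrating (A.20) between $\hat\theta_\eta$ and $\theta_0$ gives
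$$
W_\eta(\theta_0)=NJ(\theta^\dagger-\theta_0)^2+o_p(1).
$$
The second assertion follows from $\sqrt{NJ}(\tilde\theta-\theta_0)\overset d\to N(0,1)$. ∎

## References

Ben-Ameur, W., Bianchi, P. and Jakubowicz, J. (2013). Robust consensus in distributed networks using total variation. arXiv:1309.7264.

Chang, J., Tang, C. Y. and Wu, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* **46** 3185–3216.

Du, J. and Wang, Q. (2024). Empirical likelihood inference over decentralized networks. arXiv:2401.12836.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* **28** 20–68.

Lifshits, M. and Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* **125** 401–427.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387–413.

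Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

Padilla, O. H. M., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: Linear-time denoising over general graphs. *J. Mach. Learn. Res.* **18**(176) 1–36.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22** 300–325.

Sakhanenko, A. I. (1985). Estimates in an invariance principle. *Trudy Inst. Mat. (Novosibirsk)* **5** 27–44.

Wang, Q., Du, J. and Sheng, Y. (2024). Distributed empirical likelihood inference with or without Byzantine failures. arXiv:2401.12827.

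Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.

Zhou, L., She, X. and Song, P. X.-K. (2023). Distributed empirical likelihood approach to integrating unbalanced datasets. *Statist. Sinica* **33**.
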